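# Distinct Actions in Stochastic Linear Bandits: Optimal Core Sets for Every Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many distinct actions a stochastic linear bandit learner has to play in dimension $d$ over $T\ge d^3$ rounds. Every algorithm, on every action set, can be replaced by one that has at most twice its regret plus $A$, on every instance and at every time. For $300d\le A\le d\sqrt T$, the replacement plays $O(d\log\log T+d\log(d\sqrt T/A))$ distinct actions in expectation, and it switches actions equally rarely. We prove a matching lower bound, which holds even if the learner can return to its earlier actions as often as it likes. In particular, regret $O(d\sqrt T)$ takes $\Theta(d\log\log T)$ distinct actions, and regret $O(d\sqrt t)$ at all times $t\le T$ takes $\Theta(d\log T)$. We also obtain the tight trade-off when the factor two is replaced by a larger one.

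## 1 Introduction

A stochastic linear bandit has only $d$ unknown parameters, but it may have infinitely many actions, and algorithms such as LinUCB and Thompson sampling may try a new one in every round. Often a new action is expensive and a repetition is cheap: a compound has to be synthesized once, or an advertisement designed once.

Hanna, Girgis, Fragouli and Diggavi [1] found that privacy creates a cost of this kind. The rewards of one action can be summed and protected by a single noise variable, so a learner with few distinct actions needs little noise. This led them to ask how small a set of actions still allows one to learn. Their algorithm plays a *core set* of $O(d)$ actions in each of $\log T$ batches.

In this paper we answer two questions that this leaves open. How many distinct actions are necessary? And is playing few of them a special property of certain algorithms, or can every algorithm be made to do so?

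The contributions are the following.

- **Upper bound.** We give a black-box transformation that reduces the number of distinct actions, and of switches, of any algorithm $\mathcal B$ (Theorem 1). The new regret is at most $C$ times that of $\mathcal B$ plus $A$, for any $C>1$ and $A\ge300d$. The comparison holds instance by instance, so gap-dependent, Bayesian and structure-dependent guarantees all carry over.
- **Lower bound.** We construct action sets on which a learner must pass through many scales, and needs $\Omega(d)$ new actions at each (Theorem 2). The learner may be fully adaptive and may switch in every round.
- **Tightness.** The two bounds match in $d$, $T$, $C$ and $A$ simultaneously (Theorem 3).

Table 1 lists some special cases.

| Result | Regret guarantee | Distinct actions |
|---|---|---|
| Core sets [1]; rarely switching OFUL [2] | $\tilde O(d\sqrt T)$ | $O(d\log T)$ |
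| Batched learning [4] with core sets | $\tilde O(d\sqrt T)$ | $O(d\log\log T)$ |
| Theorem 3(b) | $Cd\sqrt T$ at time $T$ | $\Theta\big(d\log\frac{\log T}{\log C}\big)$ |
| Theorem 3(c) | $Cd\sqrt t$ at all $t\le T$ | $\Theta\big(d\,\frac{\log T}{\log C}\big)$ |
| Theorem 3(a) | twice that of any $\mathcal B$, plus $\sqrt T$ | $\Theta(d\log(d\log T))$ |
| Theorem 3(a) | twice that of any $\mathcal B$, plus $300d$ | $\Theta(d\log T)$ |

*Table 1: The first two rows are earlier upper bounds. The others are worst-case bounds from this paper, in the parameter range of Theorem 3.*

**Our Work vs. Related Work.** Upper bounds were known for particular algorithms. Besides [1], determinant doubling gives $O(d\log T)$ switches for OFUL [2], and Calandriello et al. [3] bound the number of unique candidates of Gaussian process methods. Ruan, Yang and Zhou [4] reach near-minimax regret in $O(\log\log T)$ batches. On a fixed action set, such a schedule combined with core sets gives the second row of Table 1. These analyses rely on the confidence sets of the algorithm at hand, whereas Theorem 1 assumes nothing about $\mathcal B$.

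Lower bounds were known for batches and switches, both in multi-armed bandits [5, 6, 7] and with adversarially changing action sets [4]. They do not bound the number of distinct actions on a fixed set: a $d$-armed bandit forces many switches, but it has only $d$ actions. To our knowledge, Theorem 2 is the first lower bound on distinct actions in linear bandits that grows with $T$.

Several of our tools are borrowed. Feeding a black-box learner from stored samples appears, for finitely many arms, in [8]. Our sampling rule is a one-sided form of the online sparsifier of Cohen, Musco and Pachocki [9], which builds on [10]. Splitting a Gaussian statistic into independent parts is known as data fission [11]. Designs weighted by estimated gaps are used in [12, 13], and Lemma 6 is the Gaussian mixture bound familiar from [14].

**Paper organization.** Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds. Section 5 transfers them to the bounded rewards of [1] and returns to privacy. Complete proofs are in the appendices.

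## 2 Notation and Problem Formulation

**Stochastic linear bandits.** In round $t\le T$, where $T\ge3$, the learner plays $a_t\in\mathcal A$ and observes $r_t=\langle\theta,a_t\rangle+\xi_t$.

**Assumption 1.** The set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$, $\|\theta\|_2\le1$, and the $\xi_t$ are independent $N(0,1)$ variables.

The gap of an action is $\Delta(a)=\max_{a'\in\mathcal A}\langle\theta,a'-a\rangle\in[0,2]$. The regret of an algorithm $\mathcal B$ at time $t$ is
$$R_t(\mathcal B,\theta)=\mathbb E\sum_{s\le t}\Delta(a_s).$$
We write $\|x\|_V^2=x^\top Vx$ and $\log_+x=\max\{\log x,0\}$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

**Counting actions.** Let $N_T$ be the number of distinct actions among $a_1,\dots,a_T$. Let $K_T$ be the number of *runs*, that is, one plus the number of switches. Clearly $N_T\le K_T$. We bound $K_T$ from above and $N_T$ from below.

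**Definition 1.** An algorithm $\mathcal B'$ *$(C,A)$-tracks* $\mathcal B$ if
$$R_t(\mathcal B',\theta)\le C\,R_t(\mathcal B,\theta)+A\qquad\text{for all }\theta\text{ and all }t\le T.$$
We let $N^*(d,T,C,A)=\sup_{\mathcal A,\mathcal B}\inf_{\mathcal B'}\sup_\theta\mathbb E N_T$, where the infimum is over the algorithms that $(C,A)$-track $\mathcal B$ and $N_T$ counts the actions of $\mathcal B'$.

For $C\ge2$, our results are stated in terms of
$$\Lambda(C,A)=\log\Big(2+\frac{\log T}{\log C}\Big)+\frac{\log_+(d\sqrt T/A)}{\log C}.$$

## 3 Stochastic Linear Bandits with Few Actions: Upper Bound

In this section we are given an arbitrary algorithm $\mathcal B$, and we run it while playing very few of the actions it requests.

**Main Idea.** We keep a *reserve* of information about $\theta$ that $\mathcal B$ has not yet seen, in the form of a statistic $S\sim N(W\theta,W)$. There are three steps.

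**1. Answer requests from the reserve.** If $\|x\|_{W^{-1}}<1$, then $S$ can be split into an exact reward for $x$ and an independent remainder with matrix $W-xx^\top$. So $\mathcal B$ can receive a correctly distributed reward for an action that is never played.

**2. Refill rarely and without bias.** With a small probability $p$, we play the requested action about $\omega/p$ times in a row. Each request then costs $\omega$ times its gap in expectation, whatever $\theta$ is. We choose $p$ so that the growth of $\log\det W$ pays for the refills.

**3. Start with a well-shaped reserve.** An algorithm with small regret can gather much information only along nearly optimal actions. A warm start of $O(\log\log T)$ stages builds a reserve of that shape, which leaves $\log\det W$ little room to grow.

The warm start uses the core sets of [1], in the following form.

**Lemma 1 (Core set).** Every compact set $X$ spanning $\mathbb R^D$ carries a distribution $\pi$ on at most $36D$ points such that $\|x\|^2_{V(\pi)^{-1}}\le2D$ for all $x\in X$. Here $V(\pi)=\sum_x\pi(x)xx^\top$.

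*Proof.* By [15], some finitely supported $\pi^*$ has $\|x\|^2_{V(\pi^*)^{-1}}\le D$ on $X$, with equality on its support. By [10], there are nonnegative weights $\lambda$ on at most $36D$ of the support points with $V(\pi^*)\preceq V(\lambda)\preceq(7/5)^2V(\pi^*)$. Taking the trace against $V(\pi^*)^{-1}$ shows that $\lambda$ has total mass at most $2$. Normalize $\lambda$. ∎

**Algorithm Pseudo-Code.** Put $x_a=(a,1)$ and identify the span of these vectors with $\mathbb R^D$, where $D\le d+1$. We also write $\theta$ for the projection of $(\theta,0)$ onto this span, so that $a$ has mean reward $\langle\theta,x_a\rangle$. The extra coordinate keeps real time ahead of the time of $\mathcal B$.

We may assume $A\le2T$, since otherwise a single action suffices. Let
$$\bar q=\Big\lceil\log_2\Big(1+\frac{\log T}{\log\max\{C,2\}}\Big)\Big\rceil .$$
Set $q=\bar q$ if $A\ge300d(\bar q+1)$, and $q=0$ otherwise. Set
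$$b=\frac{A}{2(q+1)},\qquad \tau=\frac{2D(2D+6\log T)}{b},\qquad \nu=64\,T^{2^{-q}}\tau,$$
$$\eta=\min\Big\{1,\frac{C-1}2\Big\},\qquad H=\Big(1+\frac2\eta\Big)\nu T,\qquad(\omega,z)=\begin{cases}(1+\eta,\ \eta/16)&\text{if }C\le32,\\ (C/2,\ 1/2)&\text{if }C>32.\end{cases}$$

**Algorithm 1** (execution is cut off after $T$ real plays)

1. Set $U_0\equiv2$. For $j=0,\dots,q$:
   - (a) Apply Lemma 1 to $\{x_a/\sqrt{U_j(a)}:a\in\mathcal A\}$ to get $\pi_j$. Play each $a$ in its support $\lceil b\,\pi_j(a)/U_j(a)\rceil$ times in a row.
   - (b) Over the plays of this stage, let $V_j=\sum x_{a_t}x_{a_t}^\top$ and $S_j=\sum r_tx_{a_t}$.
   - (c) With $\hat\mu_j(a)=x_a^\top V_j^{-1}S_j$ and $e_j(a)=\sqrt{\tau U_j(a)}$, set
   $$U_{j+1}(a)=\max_{a'}\big[\hat\mu_j(a')+e_j(a')\big]-\hat\mu_j(a)+e_j(a).$$
2. Set $(W,S)\leftarrow(V_q,S_q)$. For $t=1,\dots,T$:
   - (a) Receive a request $\tilde a_t$ from $\mathcal B$. If $\sum_{s\le t}U_q(\tilde a_s)>H$, *abort* and play a minimizer of $U_q$ from now on.
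   - (b) Let $x=x_{\tilde a_t}$, $\ell=\|x\|^2_{W^{-1}}$ and $p=\min\{1,\ell/z\}$.
   - (c) With probability $p$, let $n_t$ be an unbiased random rounding of $\omega/p$ to an adjacent integer. Otherwise let $n_t=0$.
   - (d) Play $\tilde a_t$ for $n_t$ rounds, with total reward $\bar r$. Set $W\leftarrow W+n_txx^\top$ and $S\leftarrow S+\bar rx$.
   - (e) Draw $Z\sim N(0,1)$ and give $\mathcal B$ the reward $y_t=x^\top W^{-1}S+(1-\|x\|^2_{W^{-1}})^{1/2}Z$.
   - (f) Set $W\leftarrow W-xx^\top$ and $S\leftarrow S-y_tx$.

Each $U_j$ is continuous and positive, so Lemma 1 applies in step 1(a).

**Algorithm Performance.**

**Theorem 1.** Let $C>1$ and $A\ge300d$. For every action set and every algorithm $\mathcal B$, Algorithm 1 $(C,A)$-tracks $\mathcal B$. For every $\theta$,
$$\mathbb EK_T=\begin{cases}O\big(d\,\Lambda(C,A)\big)&\text{if }C\ge2,\\[2pt] O\big(d\,\Lambda(2,A)\,(C-1)^{-2}\log\frac{2}{C-1}\big)&\text{if }1<C<2.\end{cases}$$

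**Proof Outline.** Each warm-start stage takes a square root of the excess in the gap bound $U_j$, so that with high probability $\Delta\le U_q\le2\Delta+\nu$. The history of $\mathcal B$ has exactly its true law, and $\mathbb En_t=\omega$. This gives the regret bound. The number of refills is controlled by $\log(\det W/\det V_q)$, which the abort rule keeps small. Appendix A has the details. ∎

**Remark 1.** With $A=\sqrt T+300d$ and any fixed $C>1$, the expected number of runs is $O_C(d\log(d\log T))$. One can take $\mathcal B$ to be optimal for a given action set, prior, or class of sparse or low-rank parameters, without knowing what its regret is.

**Remark 2.** With $C=2$ and $A=300d$, the theorem shows that a unit charge per switch can be absorbed by any algorithm, at the price of doubling its regret and adding $O(d\log T)$.

## 4 Stochastic Linear Bandits with Few Actions: Lower Bound

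In this section we show that Theorem 1 cannot be improved, even when switches are free.

**Main Idea.** We use a product of Cantor-like sets. A parameter is a sequence of vector-valued digits $u_1,u_2,\dots$ at rapidly decreasing scales, and an action is a guess of these digits. Small regret forces the learner to approximate the digits one after another.

Consider the task of learning $u_j$. An action with a bad earlier digit has a large gap, so it cannot be played often enough to reveal much. An action whose earlier digits are good can be played often. However, it measures only one direction, to limited precision, so it supplies only an $O(1/d)$ fraction of the required information. The learner therefore needs $\Omega(d)$ actions whose first bad digit is the $j$th. These groups of actions are disjoint for different $j$.

**Theorem 2.** There is an absolute constant $T_0$ with the following property. Let $d\ge3$, $T\ge\max\{d^3,T_0\}$, $2\le C\le T^{1/50}$ and $d\le A\le Cd\sqrt T$. Then there is a finite action set in $\mathbb R^d$ on which every algorithm satisfying
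$$R_t\le Cd\sqrt t+A\qquad\text{for all }\theta\text{ and all }t\le T\tag{1}$$
has $\mathbb EN_T=\Omega(d\,\Lambda(C,A))$ for some $\theta$.

**Proof Outline.** The construction has $\Omega(\Lambda(C,A))$ levels. For level $j$, we condition on all other digits and halt the learner once it has chosen about $d/10$ actions with good earlier digits. A change of measure shows that, with good probability, none of them approximates $u_j$. The full argument is in Appendix B. ∎

Combining the two theorems gives our main result, proved in Appendix C.

**Theorem 3.** There are absolute constants $T_1$ and $C_0$ such that the following hold for $d\ge3$, $T\ge\max\{d^3,T_1\}$ and $2\le C\le T^{1/60}$.

- (a) If $300d\le A\le Cd\sqrt T$, then $N^*(d,T,C,A)=\Theta(d\,\Lambda(C,A))$.
- (b) If $C\ge C_0$, then $\Theta\big(d\log\frac{\log T}{\log C}\big)$ distinct actions in expectation are necessary and sufficient to guarantee $R_T\le Cd\sqrt T$ on the worst action set.
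- (c) If $C\ge C_0$, then the corresponding number for the guarantee $R_t\le Cd\sqrt t$ at all $t\le T$ is $\Theta\big(d\,\frac{\log T}{\log C}\big)$.

**Remark 3.** Inverting (b), within its range, the minimax regret with $k$ distinct actions is $d\sqrt T\cdot T^{2^{-\Theta(k/d)}}$. Every halving of the excess exponent costs $\Theta(d)$ new actions. So $O(d)$ actions per batch, as in [1], is the right order, while $\log T$ batches are needed only for guarantees at all times.

**Remark 4.** The second term of $\Lambda$ is shown to be necessary when regret is controlled at all times, as in Definition 1. The first term is necessary even for a guarantee at time $T$ alone. We have not optimized constants, and those in the lower bound are large.

## 5 Stochastic Linear Bandits with Bounded Rewards

The model of [1] has rewards in $[-1,1]$ with conditional mean $\langle\theta,a_t\rangle$. Both bounds transfer to it, because bounded and Gaussian rewards can be converted into each other by repeating an action. Below, $R_t(\mathcal B,\theta)$ still denotes the regret of $\mathcal B$ under Gaussian noise.

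**Corollary 1.**

- (a) With bounded rewards, Theorem 1 holds with the regret bound $9(CR_t(\mathcal B,\theta)+A)$.
- (b) Theorem 2 holds for rewards in $\{-1,1\}$ when $C\le T^{1/60}$, with a larger $T_0$.
- (c) Let $C\ge2$, $A\ge300d$ and $\epsilon,\delta\in(0,1]$. With bounded rewards, Algorithm 1 has an $(\epsilon,\delta)$-differentially private implementation in the shuffled model whose regret is at most
$$36\big(CR_t(\mathcal B,\theta)+A\big)+O\big(d\,\Lambda(C,A)\,\epsilon^{-2}\log(4/\delta)\big).$$

The proof is in Appendix D. Part (c) illustrates the principle of [1] that privacy is paid for once per run. Its dependence on $\epsilon$ is not optimized.

## Appendix A: Analysis of Algorithm 1 (Proof of Theorem 1)

We analyze the algorithm on an unbounded time axis and then keep its first $T$ plays. The proof uses Lemmas 2–4, which follow it.

Let $\mathcal G$ be the event that $\|V_j^{-1}S_j-\theta\|_{V_j}^2\le2D+6\log T$ for all $j<q$. Given the earlier stages, the left side is $\chi^2_D$. The tail bound of [20] implies
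$$\Pr[\chi^2_D\ge2D+3x]\le e^{-x},\tag{2}$$
so $\Pr[\mathcal G^c]\le q/T^2\le1/T$. Hence $\mathcal G^c$ contributes at most $2$ to the regret and at most $1$ to $\mathbb EK_T$. In A.1 and A.2 we condition on stages $0,\dots,q-1$ and assume $\mathcal G$.

### A.1 Regret Analysis

By Lemma 2, $\Delta\le U_j$. Each warm-start stage therefore has regret at most $b+2\cdot36D$.

Let $e$ be the projection of $(0,\dots,0,1)$ onto the span of the $x_a$, so that $\langle e,x_a\rangle=1$ for all $a$. After $t$ requests have been served, $e^\top We$ equals the number of plays since the start of stage $q$, minus $t$. By Lemma 3 this is positive. So, for $n\le T$, each of the first $n$ real plays belongs to the warm start, serves a request $t\le n$, or follows an abort at a request $t\le n$.

Given the past and $\tilde a_t$, we have $\mathbb En_t=\omega$. By Lemma 3, the requests up to and including an abort have the law of the corresponding initial part of a true run of $\mathcal B$. The plays that serve requests $t\le n$ thus have expected regret at most $\omega R_n(\mathcal B,\theta)$.

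Suppose that the algorithm aborts at request $t\le n$. By Lemma 2, the action it then plays has gap at most $\min_aU_q(a)\le\nu$. Also,
$$\Big(1+\frac2\eta\Big)\nu T<\sum_{s\le t}U_q(\tilde a_s)\le2\sum_{s\le t}\Delta(\tilde a_s)+\nu T.$$
The regret after the abort is therefore at most $\nu T\le\eta\sum_{s\le t}\Delta(\tilde a_s)$. Its expectation is at most $\eta R_n(\mathcal B,\theta)$.

Adding these terms and the contribution of $\mathcal G^c$, the regret at time $n$ is at most
$$(\omega+\eta)R_n(\mathcal B,\theta)+\frac A2+144d(q+1)+2.$$
This is at most $CR_n(\mathcal B,\theta)+A$, because $\omega+\eta\le C$ and $A\ge300d(q+1)$.

### A.2 Number of Runs

Let $F$ be the number of requests with $n_t>0$. Then $K_T\le36D(q+1)+F+1$. Let $W_{\rm end}$ be the matrix after the last served request.

Serving a request multiplies $\det W$ by $1+(n_t-1)\ell$, and $n_t>0$ with probability $p$. Lemma 4, the AM–GM inequality and Jensen's inequality give
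$$\psi\,\mathbb EF\le\mathbb E\log\det(V_q^{-1}W_{\rm end})\le D\log\frac{\mathbb E\operatorname{tr}(V_q^{-1}W_{\rm end})}{D}.$$
By (3) below and the abort rule, the served requests satisfy $\sum_t\|x_{\tilde a_t}\|^2_{V_q^{-1}}\le2DH/b$. The expected trace is thus at most $D+2\omega DH/b$, and
$$\mathbb EF\le\frac D\psi\log\Big(1+\frac{2\omega H}b\Big),\qquad\frac{2\omega H}{b}=O\Big(\frac C\eta\,T^{2^{-q}}(q+1)^2\,\frac{d^2T\log T}{A^2}\Big).$$

If $q=\bar q$, then $T^{2^{-q}}\le\max\{C,2\}$. Otherwise $A<300d(\bar q+1)$, and so $\log T=O(1+\log_+(d\sqrt T/A))$. In both cases
$$\log\Big(1+\frac{2\omega H}b\Big)=O\Big(\log\frac{2C}\eta+\log\log T+\log_+\frac{d\sqrt T}A\Big).$$

For $C\ge2$ we have $\eta\ge1/2$ and $\psi=\Omega(\log C)$. Both $q+1$ and $\log\log T/\log C$ are $O(\log(2+\log T/\log C))$. For the latter, write $\log\log T=\log\frac{\log T}{\log C}+\log\log C$. This proves the first bound of the theorem. For $C<2$ we have $\eta=(C-1)/2$ and $\psi=\eta^2/32$, which proves the second. ∎

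**Lemma 2.** On $\mathcal G$, for $0\le j\le q$, we have $\Delta\le U_j\le2\Delta+\kappa_j\tau$, where $\kappa_j=64\,T^{2^{-j}}$.

*Proof.* By construction, $V_j\succeq b\sum_a\pi_j(a)x_ax_a^\top/U_j(a)$. Lemma 1 then gives
$$\|x_a\|^2_{V_j^{-1}}\le2DU_j(a)/b\qquad\text{for all }a.\tag{3}$$

The claim holds for $j=0$, because $b\le T$ implies $\tau\ge4/T$. Assume it for some $j<q$. By (3) and Cauchy–Schwarz, $|\hat\mu_j(a)-\langle\theta,x_a\rangle|\le e_j(a)$ on $\mathcal G$. Hence
$$\Delta(a)\le U_{j+1}(a)\le\Delta(a)+2e_j(a)+\max_{a'}\big[2e_j(a')-\Delta(a')\big].$$
The induction hypothesis gives
$$2e_j\le2\sqrt{2\tau\Delta}+2\tau\sqrt{\kappa_j}\le\Delta+4\tau\sqrt{\kappa_j}.$$
So $U_{j+1}\le2\Delta+8\tau\sqrt{\kappa_j}=2\Delta+\kappa_{j+1}\tau$. ∎

**Lemma 3.** Let $\mathcal F_t$ be generated by stages $0,\dots,q-1$, the random seed of $\mathcal B$, and $(\tilde a_s,n_s,y_s)_{s\le t}$. After $t$ served requests, $W$ is positive definite and $\mathcal F_t$-measurable, and $S\sim N(W\theta,W)$ given $\mathcal F_t$. Moreover, $y_t\sim N(\langle\theta,x_{\tilde a_t}\rangle,1)$ given $\mathcal F_{t-1}$, $\tilde a_t$ and $n_t$.

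*Proof.* The claim holds for $t=0$, since $\mathcal F_0$ does not contain the rewards of stage $q$.

For the induction step, note that $\tilde a_t$ and $n_t$ depend only on $\mathcal F_{t-1}$ and fresh randomness. Condition on $\mathcal F_{t-1},\tilde a_t,n_t$. Step 2(d) adds an independent $N(n_txx^\top\theta,\,n_txx^\top)$ vector to $S$. So $S\sim N(W\theta,W)$ still holds, with $W$ now denoting the updated matrix.

We have $W-xx^\top\succ0$, or equivalently $\|x\|^2_{W^{-1}}<1$. This is clear if $n_t\ge1$. If $n_t=0$, then $p<1$ and so $\ell<z\le1/2$. Step 2(e) is therefore well defined.

The pair $(y_t,S)$ is jointly Gaussian, with $\mathbb Ey_t=\langle\theta,x\rangle$, $\operatorname{Var}y_t=1$ and $\operatorname{Cov}(S,y_t)=x$. Hence $S-y_tx$ is uncorrelated with $y_t$, and so independent of it. It has mean $(W-xx^\top)\theta$ and covariance $W-xx^\top$. ∎

**Lemma 4.** In step 2(c), $\mathbb E\log(1+(n_t-1)\ell)\ge p\psi$, where $\psi=\eta^2/32$ if $C\le32$, and $\psi=\log(C/8)$ otherwise.

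*Proof.* For $\ell\ge z$, the law of $n_t$ does not depend on $\ell$ and $n_t\ge1$, so the left side is nondecreasing in $\ell$. We may thus assume $\ell=pz\le z$. Put $Y=(n_t-1)\ell\ge-1/2$.

Let $C\le32$. Then $\mathbb EY=\eta\ell$ and
$$\mathbb EY^2\le\ell^2(1+\omega^2/p)\le5\ell z\le\eta\ell/2.$$
Since $\log(1+Y)\ge Y-Y^2$, the expectation is at least $\eta\ell/2=p\eta^2/32$.

Let $C>32$, so that $p=2\ell$. If $n_t>0$, then $1+Y\ge1+(\omega/p-2)\ell\ge\omega/2$. If $n_t=0$, then $\log(1+Y)=\log(1-\ell)\ge-p\log2$. The expectation is at least $p\log(\omega/4)=p\log(C/8)$. ∎

## Appendix B: Analysis of the Hard Instance (Proof of Theorem 2)

### B.1 Scales

Replacing $A$ by $\max\{A,dT^{5/12}\}$ weakens (1) and decreases $\Lambda$ by a factor of at most $6$. So assume $A\ge dT^{5/12}$.

Let $m=d-2\ge d/3$. Let $M=\max\{M_0,\lceil C\rceil\}$, where $M_0\ge68^2$ is an absolute integer fixed in Lemma 5. Then $M^{3/2}\ge68C$ and $\log M=O(\log C)$. If $T_0$ is large enough, then
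$$A/(2m^2)\ge T^{1/12}/2\ge M^4.$$
Let $J\ge1$ be the largest integer with $M^{4^J}\le A/(2m^2)$.

For level $j\ge1$, define a grid size $M_j$, a regret budget $B_j$, a gap scale $g_j$ and a deadline $t_j$:
$$M_j=M^{4^{\max\{J-j,0\}}},\qquad B_j=8A\,M^{6\max\{j-J,0\}},\qquad g_j=\frac{m^2M_j^4}{B_j},$$
$$t_j=\Big\lfloor\frac{8M_jB_j}{g_j}\Big\rfloor=\Big\lfloor\frac{8B_j^2}{m^2M_j^3}\Big\rfloor.$$
Checking the cases $j\le J$ and $j>J$ separately gives
$$g_1\le\tfrac1{16},\qquad g_{j-1}=M_{j-1}^2M_j^4\,g_j\quad(j\ge2).\tag{4}$$

Let $L$ be the largest $j$ with $B_j\le8Cd\sqrt T$, so that
$$L=J+\Big\lfloor\frac{\log(Cd\sqrt T/A)}{6\log M}\Big\rfloor.$$
Since $J\ge1$ and $4^{J+1}\log M>\log(T^{1/12}/2)$, we have $L=\Omega(\Lambda(C,A))$.

For $j\le L$, we have $t_j\le4608\,C^2T/M^3\le T$. Also,
$$Cd\sqrt{t_j}+A\le\frac{3\sqrt8}{68}B_j+\frac{B_j}8\le\frac{B_j}4.\tag{5}$$

### B.2 Actions and Parameters

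Set $h_1=\sqrt{g_1}$, $h_j=h_{j-1}/(8M_{j-1})$ and $s_j=g_j/h_j$. By (4),
$$\frac{s_j}{s_{j-1}}=\frac{8}{M_{j-1}M_j^4}\le\frac1{8M_{j-1}}.$$

The digits at level $j$ form the grid $\Sigma_j=\frac1{M_j\sqrt m}\{1,\dots,M_j\}^m$, which lies in the unit ball. For $u,v\in\Sigma_1\times\dots\times\Sigma_L$, define
$$\alpha_i(v)=\sum_{j>i}\frac{h_j}{h_i}v_j,\qquad f(v)=\sum_ig_i\Big(\tfrac12\|v_i\|^2+\langle v_i,\alpha_i(v)\rangle\Big),$$
$$\beta_i(u)=\sum_{j>i}\frac{s_j}{s_i}u_j,\qquad f^*(u)=\sum_ig_i\Big(\tfrac12\|u_i\|^2+\langle u_i,\beta_i(u)\rangle\Big).$$
The actions and parameters are the vectors
$$a_v=\Big(\sum_ih_iv_i,\ 2f(v),\ \tfrac12\Big),\qquad\theta_u=\Big(\sum_is_iu_i,\ -\tfrac12,\ -2f^*(u)\Big).$$
Their first blocks have norm at most $2\sqrt{g_1}\le1/2$, and $0\le f,f^*\le3/32$. So they lie in the unit ball of $\mathbb R^d$.

Expanding the inner product gives
$$-\langle\theta_u,a_v\rangle=\sum_ig_i\Big(\tfrac12\|u_i-v_i\|^2+\langle u_i-v_i,\ \beta_i(u)-\alpha_i(v)\rangle\Big).\tag{6}$$
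Every coordinate of $\alpha_i(v)$ and $\beta_i(u)$ lies in $[0,1/(4M_i\sqrt m)]$. Every nonzero coordinate of $u_i-v_i$ has absolute value at least $1/(M_i\sqrt m)$. The last inner product in (6) is therefore at most $\frac14\|u_i-v_i\|^2$ in absolute value.

It follows that $a_u$ is the unique optimal action for $\theta_u$, with mean $0$, and that different $v$ give different actions. Moreover, (6) is the gap of $a_v$, and
$$\tfrac14\sum_ig_i\|u_i-v_i\|^2\le\Delta(a_v)\le\tfrac3{32}.\tag{7}$$

### B.3 Counting the Actions

Draw $u$ uniformly at random. Say that $a_v$ *passes* level $i$ if $\|u_i-v_i\|^2\le1/M_i$. Its *depth* is the largest $j\ge0$ such that it passes levels $1,\dots,j$. By (4), $g_i/M_i$ is decreasing in $i$, so (7) gives
$$\operatorname{depth}(a_v)<j\quad\Longrightarrow\quad\Delta(a_v)>\frac{g_j}{4M_j}.\tag{8}$$

Let $k=\lfloor m/10\rfloor+1$. Actions of different depths are different, so Lemma 5 gives
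$$\mathbb EN_T\ge Lk/2=\Omega(d\,\Lambda(C,A))$$
on average over $u$. Some $\theta_u$ attains at least the average, which proves Theorem 2. ∎

**Lemma 5.** Let $j\le L$. With probability at least $1/2$, an algorithm satisfying (1) plays at least $k$ distinct actions of depth exactly $j-1$.

*Proof.* Condition on all digits of $u$ except $u_j$. Call an action a *candidate* if its depth is at least $j-1$. This property does not depend on $u_j$.

*Step 1: what an action measures.* Put $\zeta=(u_j,\frac12\|u_j\|^2)\in\mathbb R^{m+1}$, so that $\|\zeta\|^2\le2$. By (6), the mean reward of $a_v$ is $\mu_0(v)-\langle w(v),\zeta\rangle$, where
$$w(v)=\Big(s_j\sum_{i<j}h_i(u_i-v_i)+g_j\big(\beta_j(u)-\alpha_j(v)-v_j\big),\ \ g_j\Big).$$
Neither $\mu_0$ nor $w$ depends on $u_j$.

The ratio of $h_i^2/g_i$ to $h_{i-1}^2/g_{i-1}$ is $M_i^4/64\ge2$. For $j\ge2$, Cauchy–Schwarz, (7) and (4) therefore give
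$$s_j^2\Big\|\sum_{i<j}h_i(u_i-v_i)\Big\|^2\le s_j^2\cdot\frac{2h_{j-1}^2}{g_{j-1}}\cdot4\Delta(a_v)=\frac{512\,m^2}{B_j}\Delta(a_v).$$
For $j=1$ the sum is empty. Since $\|\beta_j(u)-\alpha_j(v)-v_j\|\le5/4$, we get
$$\|w(v)\|^2\le\frac{1024\,m^2}{B_j}\Delta(a_v)+5g_j^2.\tag{9}$$
If $a_v$ is not a candidate, then $j\ge2$, and (8) and (4) give $\Delta(a_v)>g_{j-1}/(4M_{j-1})\ge M_j^4g_j$. In that case
$$g_j^2\le\frac{m^2}{B_j}\Delta(a_v).\tag{10}$$

*Step 2: consequences of small regret.* Let $\mathcal E$ be the event $\sum_{t\le t_j}\Delta(a_t)\le B_j$. By (1), (5) and Markov's inequality, $\Pr[\mathcal E]\ge3/4$. Since $t_j\ge4M_jB_j/g_j$, (8) shows that on $\mathcal E$ an action of depth at least $j$ is played by round $t_j$.

Let $V_{\rm c}$ be the running sum of $ww^\top$ over plays of candidates, and $V_{\rm o}$ the same sum over the other plays. We have $g_j^2t_j\le8m^2M_j^5$. So on $\mathcal E$, (9) and (10) give, through round $t_j$,
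$$\operatorname{tr}V_{\rm o}\le1100\,m^2,\qquad\operatorname{tr}V_{\rm c}\le1100\,m^2M_j^5.\tag{11}$$

*Step 3: a halted experiment.* Run the algorithm for at most $t_j$ rounds. Halt it early, before the reward is revealed, if the action just chosen is the $k$th distinct candidate or if including it would violate (11). Let $\mathcal L$ be the set of candidates chosen, counting the last choice. Then $|\mathcal L|\le k$. The halting rule and $\mathcal L$ are functions of the transcript and do not refer to $u_j$.

Let $V=V_{\rm o}+V_{\rm c}$, summed over the rounds whose rewards were revealed. On every transcript, (11) holds for these sums and $V_{\rm c}$ has rank at most $m/10$. By AM–GM on the nonzero eigenvalues, and since $(1+x/\rho)^\rho$ increases in $\rho$,
$$\det\Big(I+\frac Vm\Big)\le\det\Big(I+\frac{V_{\rm o}}m\Big)\det\Big(I+\frac{V_{\rm c}}m\Big)\le1101^{2m}\big(1+11000M_j^5\big)^{m/10}.$$

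*Step 4: change of measure.* For any $\zeta\in\mathbb R^{m+1}$, let $P_\zeta$ be the law of the halted transcript when the mean rewards are $\mu_0(v)-\langle w(v),\zeta\rangle$. Let $Q$ be the mixture of the $P_\zeta$ over $\zeta\sim N(0,I/m)$. By Lemma 6 and Step 3, $dP_\zeta/dQ\le(5000M_j^{1/4})^m$ whenever $\|\zeta\|^2\le2$.

For a fixed $v$ and uniform $u_j$, the exponential Markov inequality gives
$$\Pr\Big[\|u_j-v_j\|^2\le\frac1{M_j}\Big]\le e^m\Big(\frac1{M_j}\sum_{i\in\mathbb Z}e^{-i^2/M_j}\Big)^m\le\Big(\frac9{\sqrt{M_j}}\Big)^m,$$
because the sum is at most $1+\sqrt{\pi M_j}$.

The law $Q$ does not depend on $u_j$. Changing measure for each $u_j$ and then averaging,
$$\Pr[\text{some member of }\mathcal L\text{ passes level }j]\le k\big(45000\,M_j^{-1/4}\big)^m.$$
As $k\le2^m$, this is at most $1/4$ once $M_0$ is a large enough absolute constant.

*Step 5: conclusion.* With probability at least $1/2$, $\mathcal E$ holds and no member of $\mathcal L$ passes level $j$. In that case the experiment halted early, since otherwise $\mathcal L$ would contain the deep action from Step 2. On $\mathcal E$, the halt cannot have been caused by (11). So $\mathcal L$ consists of $k$ distinct actions of depth exactly $j-1$, all played by round $t_j\le T$. ∎

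**Lemma 6.** In the notation of Step 4, on every transcript,
$$\frac{dP_\zeta}{dQ}\le e^{m\|\zeta\|^2/2}\det(I+V/m)^{1/2}.$$

*Proof.* The learner's decision rules and the halting rule cancel from likelihood ratios. So $dP_{\zeta+y}/dP_\zeta=\exp(\langle y,G\rangle-\frac12y^\top Vy)$, where $G$ depends only on $\zeta$ and the transcript. Integrating over $\zeta+y\sim N(0,I/m)$ and completing the square,
$$\frac{dQ}{dP_\zeta}=e^{-m\|\zeta\|^2/2}\det(I+V/m)^{-1/2}\exp\Big(\tfrac12\|G-m\zeta\|^2_{(V+mI)^{-1}}\Big).$$
The last factor is at least $1$. ∎

## Appendix C: Matching the Bounds (Proof of Theorem 3)

Let $\mathcal B_0$ be the algorithm of Lemma 7, with $R_t\le c_1d\sqrt t$ and $c_1\ge1$. Multiplying $C$ by a constant changes $\Lambda$ by at most a constant factor.

(a) The upper bound is Theorem 1. An algorithm that $(C,A)$-tracks $\mathcal B_0$ satisfies (1) with $c_1C$ in place of $C$. For large $T_1$ we have $c_1C\le T^{1/50}$, so Theorem 2 gives the lower bound.

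(b) For sufficiency, apply Theorem 1 to $\mathcal B_0$ with parameters $(C/(2c_1),\,d\sqrt T)$. For necessity, regret is nondecreasing in time, so (1) holds with $A=Cd\sqrt T$. Apply Theorem 2.

(c) For sufficiency, apply Theorem 1 to $\mathcal B_0$ with parameters $(C/(2c_1),\,300d)$. For necessity, apply Theorem 2 with $A=d$. ∎

The rate in the next lemma is known; see, for example, [16]. We include a short proof.

**Lemma 7.** On every action set, some algorithm has $R_t=O(d\sqrt t)$ for all $\theta$ and $t$.

*Proof.* By restarting at doubling horizons, it suffices to treat one horizon $n$. If $n<d^2$, the trivial bound $2n$ is enough. Otherwise let $I=\lfloor\log_2(\sqrt n/d)\rfloor$.

In phase $i=1,\dots,I$, apply Lemma 1 to the surviving actions, within their span. Play each support point $\lceil m_i\pi(a)\rceil$ times, where $m_i=2d\,(2d+6(I-i+1))\,4^i$. By (2), all least-squares estimates of the surviving means are within $2^{-i}$, except with probability $e^{-2(I-i+1)}$. Keep the actions within $2\cdot2^{-i}$ of the empirical best. After phase $I$, play any survivor.

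If the phases before $i$ succeed, an optimal action enters phase $i$, and all actions played from then on have gap at most $8\cdot2^{-i}$. Splitting by the first failed phase, the regret is at most
$$\sum_{i\le I}8\cdot2^{-i}\big(m_i+36d+ne^{-2(I-i+1)}\big)+4n2^{-I}=O(d^22^I+n2^{-I})=O(d\sqrt n).\qquad∎$$

## Appendix D: Bounded Rewards (Proof of Corollary 1)

(a) We use a rejection sampler in the style of [17]. Randomly round the rewards of an action with mean $\mu$ to $\pm1$ coins with the same mean. Propose $y$ with density proportional to $e^{|y|-y^2/2}$. Draw a $\mathrm{Poisson}(2|y|)$ number of coins, and accept if all of them equal $\operatorname{sign}(y)$. Otherwise repeat.

A proposal $y$ is accepted with probability $e^{\mu y-|y|}$, so the output is exactly $N(\mu,1)$. By Wald's identity, the expected number of coins is $2e^{-\mu^2/2}\,\mathbb E[|Z|e^{|Z|}]<8$, where $Z\sim N(0,1)$.

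Replace each play of Algorithm 1 by this procedure and one extra play of the same action. Each Gaussian play then takes at least one real play, and at most $9$ in expectation. No switches are added.

(b) Nacu and Peres [18, Theorem 2 and Proposition 21] prove the following. If $\varphi:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then a $\varphi(p)$-coin can be simulated from $p$-coins, and the number of tosses has exponential tails uniformly on $I$.

The sign of an $N(\mu,1)$ reward is a $\Phi(\mu)$-coin, where $\Phi$ is the normal distribution function. Take $\varphi(p)=(1+\Phi^{-1}(p))/2$ on $[\Phi(-\frac12),\Phi(\frac12)]$. Then, for $|\mu|\le1/2$, a $\pm1$ reward with mean $\mu$ can be produced from at least one, and on average at most $c_2$, Gaussian plays of the same action. Here $c_2$ is an absolute constant.

The proof of Theorem 2 uses (1) only at the parameters $\theta_u$, where all means are in this range by (7). Use its construction with parameters $(c_2C,c_2A)$. An algorithm for $\pm1$ rewards satisfying (1) yields a Gaussian algorithm satisfying (1) with these parameters at every $\theta_u$, and with no additional distinct actions.

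(c) Group the clients into consecutive packets of $n=\lceil100\,\epsilon^{-2}\log(4/\delta)\rceil$ who play the same action. A client with reward $r$ reports a random sign with mean $r/2$. This report is $(\log3)$-locally private.

By [19, Theorem 3.1], shuffling $n\ge48\log(2/\delta)$ such reports is $(\epsilon',\delta)$-private with
$$\epsilon'\le4\sqrt{3\log(4/\delta)/n}+12/n\le\epsilon.$$
Each client belongs to one packet, and an incomplete last packet is not released. So the whole interaction is $(\epsilon,\delta)$-private.

The shuffled reports are independent coins with mean $\mu/2$. Four runs of the sampler in (a) give four $N(\mu/2,1)$ variables, and half their sum is $N(\mu,1)$. Each play of Algorithm 1 thus consumes at most $36$ reports in expectation. Unread reports are discarded when the action changes, which wastes at most one packet per run. The added regret is at most $2n\,\mathbb EK_T$, and Theorem 1 completes the proof. ∎
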